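# An Exponential Gap in Averaged Drift Regularity between Scalar and Wavenumber-Dependent Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian targets, Chen and Vanden-Eijnden found a scalar interpolation schedule whose drift has the same logarithmic Lipschitz constant as their wavenumber-dependent schedule. We show that for non-Gaussian targets the two classes of schedules can be exponentially far apart, whichever Gaussian noise accompanies the scalar one. Let $\mathcal A$ be the squared norm of the Jacobian of the exact drift, averaged over time and over the interpolant. For every large odd number $n$ of modes, we construct a nearly isotropic mixture of exponentially many Gaussians. A schedule that moves three bands of modes in turn gives $\mathcal A=O(\log^4n)$. Every monotone scalar schedule gives $\mathcal A=\Omega(n/\log n)$ with every nondegenerate Gaussian noise, even one chosen with full knowledge of the target. This lower bound holds in every norm. It is the largest possible, up to logarithms, among normalized targets smoothed at an inverse-polynomial scale.

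## 1. Introduction

### 1.1. Context

A generative flow built from a stochastic interpolant [1, 2] depends on a noise distribution and a schedule. Chen and Vanden-Eijnden [3] study how to choose both for fields with multiscale spectra, with the aim of making the drift regular.

For Gaussian targets, they give each Fourier mode its own schedule and obtain the Lipschitz constant $\frac12|\log\lambda^\star|$. Here $\lambda^\star$ is the smallest ratio of data variance to noise variance, and all ratios are assumed to be at most one. They then attain the same constant with a single scalar schedule [3, Proposition 5.1]. For power-law spectra, this constant is logarithmic in the resolution.

For non-Gaussian data, they propose using the flatness of the data to choose between matched noise and rougher noise, with a scalar schedule in both cases. They leave the analysis of schedules beyond the Gaussian case open.

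We ask how much is lost by keeping the schedule scalar. A lower bound has to allow for the freedom in the noise. An ill-conditioned covariance makes a scalar schedule resolve directions in any prescribed order, and those directions need not be Fourier modes.

### 1.2. This work

We measure regularity by the averaged squared Jacobian norm $\mathcal A$ of [4], which the scalar schedule of [3] minimizes in the Gaussian setting. Theorem 2.2 and Proposition 2.3 give the following results for large odd $n$.

- **A target with a regular wavenumber-dependent drift** (Sections 3 and 4). We construct a Gaussian mixture for which a three-band schedule, with pauses, has $\mathcal A=O(\log^4n)$. Its covariance is close to the identity. The flatness of its delocalized linear statistics can be made arbitrarily close to the Gaussian value $3$.

- **A lower bound for all Gaussian noises and scalar schedules** (Section 5). For the same target, every nondegenerate Gaussian noise and monotone scalar schedule have $\mathcal A\ge cn/\log n$. The time integral of the ordinary Lipschitz constant is also at least $cn/\log n$.

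- **Near-optimality of the gap** (Section 2.3). White noise and one scalar schedule give $\mathcal A=O(n\log^2n)$ for every target with second moment $O(n)$ and inverse-polynomial Gaussian smoothing.

These are asymptotic statements about the exact drift. We do not prove a lower bound on the number of steps of a sampler.

### 1.3. Related work

#### 1.3.1. Design of schedules

The closest works are [3] and the study of $\mathcal A$ by Chen, Vanden-Eijnden and Xu [4]. For Gaussian targets, later work gives logarithmic query bounds through rational approximation [5, 6] and analyzes matrix-valued schedules [7]. Lipschitz upper bounds under regularity assumptions on the target appear in [8].

Guth et al. [9] accelerate score-based models by generating wavelet coefficients one scale at a time. Montanari [10] shows by examples that the choice of observation process matters. We know of no earlier separation that holds against all Gaussian noise covariances.

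#### 1.3.2. Random codes and abrupt denoising

The posterior of a random code passes abruptly from a diffuse state to one concentrated on the true codeword. This is familiar from the random energy model [11] and from all-or-nothing phenomena [12]. Ghio et al. [13] use statistical physics to identify first-order transitions along the denoising path as an obstacle for generative flows. Xun and Price [14] use a random codebook of hidden size to prove query lower bounds for approximate isotropic scores.

We borrow the abrupt transition and the use of varying code sizes from this literature. Our contribution is a construction in which one wavenumber-dependent path avoids the transitions while every scalar path meets them.

## 2. Preliminaries, Motivating Example, and Main Result

### 2.1. Interpolants and schedules

We regard the coordinates of $\mathbb R^n$ as real Fourier coefficients. A *scalar schedule* is a pair of absolutely continuous functions on $[0,1]$ such that $\alpha$ is nonincreasing, $\beta$ is nondecreasing, $\alpha+\beta>0$, and
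$$\alpha_0=\beta_1=1,\qquad \alpha_1=\beta_0=0 .$$
A *wavenumber-dependent schedule* assigns one such pair to each coordinate. Both kinds may pause.

For independent $z\sim\mathsf N(0,C_0)$ and $x_1\sim\mu^*$, the interpolant and its drift are
$$I_t=\alpha_tz+\beta_tx_1,\qquad b_t(x)=\mathbb E[\dot I_t\mid I_t=x].$$
We study
$$\mathcal A=\int_0^1\mathbb E\|\nabla b_t(I_t)\|^2\,dt,$$
where $\|\cdot\|$ is the Euclidean operator norm. We write $\rho$ for the spectral radius, which is at most the operator norm induced by any vector norm.

### 2.2. Motivating example: why we average

For the supremum of the Jacobian, a separation is easy to obtain, but it says little about the points that a sampler visits.

**Example 2.1.** Let $x_1=(a,\ \varepsilon\sin a+g)$, where $a,g$ are independent standard normals and $\varepsilon>0$. Use white noise. Move the first coordinate on $[0,\frac12]$ and the second on $[\frac12,1]$, each at constant speed along $\alpha^2+\beta^2=1$. The drift is zero in the first stage and $(0,\dot\beta_t\varepsilon\sin a)$ in the second. Its Lipschitz constant is at most $\pi\varepsilon$.

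For any $C_0\succ0$ and any scalar schedule, however, $\int_0^1\operatorname{Lip}(b_t)\,dt=\infty$. To see this, multiply the target density by $e^{hx^{(2)}}$ and renormalize. By Bayes' formula, this only translates the argument of $\nabla b_t$ when $\beta_t>0$, and it leaves $\nabla b_t$ unchanged while $\beta$ rests at zero.

A finite integral would therefore make all tilted targets uniformly Lipschitz images of $\mathsf N(0,C_0)$. They would then satisfy a common Poincaré inequality. But their first marginals are proportional to $e^{-a^2/2+h\varepsilon\sin a}$. As $h\to\infty$, these converge to a nondegenerate law on $\pi/2+2\pi\mathbb Z$, which satisfies no Poincaré inequality.

The obstruction in this example comes from arbitrarily remote points. The criterion $\mathcal A$ weights each point by its probability.

### 2.3. Main result

Fix $w\in(0,\frac12]$. Constants may depend on $w$ and on a displayed subscript. They never depend on $n$, the noise, or the schedule.

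**Theorem 2.2.** *For every sufficiently large odd $n$, there is a finite Gaussian mixture $\mu^*$ on $\mathbb R^n$ with the following properties.*

*(i) Its mean is $o(1)$ and its covariance is $\mathrm{Id}+o(1)$ in operator norm. Its components share a covariance that is at least $n^{-C}\mathrm{Id}$. For unit vectors $e$ with $\max_i|e_i|\to0$,*
$$\mathbb E\langle e,x_1\rangle^4\to 3/(1-w).$$

*(ii) With white noise, there is a wavenumber-dependent schedule on three bands such that, for every $s\in[1,\infty)$ and almost every $t$,*
$$\big(\mathbb E\|\nabla b_t(I_t)\|^s\big)^{1/s}\le C_s\log^2n .$$
*In particular, $\mathcal A\le C\log^4n$.*

*(iii) For every $C_0\succ0$, every scalar schedule and every $s\in[1,\infty]$,*
$$\int_0^1\big\|\rho(\nabla b_t(I_t))\big\|_{L^s}\,dt\ \ge\ c\min\Big\{\frac n{\log n},\ \frac n{(n\log n)^{1/s}}\Big\}.$$
*In particular, $\mathcal A\ge cn/\log n$ and $\int_0^1\operatorname{Lip}(b_t)\,dt\ge cn/\log n$.*

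A standard identity for the Gaussian channel shows that the bound on $\mathcal A$ is nearly optimal.

**Proposition 2.3.** *For each $\eta\in(0,\frac12]$ there is a scalar schedule with the following property. Let $x_1=y+\eta g$, where $g\sim\mathsf N(0,\mathrm{Id})$ is independent of $y$ and $\mathbb E|y|^2\le2n$. Then white noise gives $\mathcal A\le Cn\log^2(1/\eta)$.*

The proof is in Appendix A. It applies to $\mu^*$, whose best scalar design therefore has $\mathcal A$ between $cn/\log n$ and $Cn\log^2n$.

**Remark 2.4 (Prescribed spectra).** Let $C_1$ be any positive diagonal matrix, such as a truncated Matérn covariance. Multiplying $x_1$ by $C_1^{1/2}$ gives a target whose spectrum agrees with $C_1$ up to a factor $1+o(1)$.

A linear change of variables conjugates the Jacobian, so (iii) is unchanged. Part (ii) holds with the noise $\mathsf N(0,C_1)$ in its Cameron–Martin norm $|C_1^{-1/2}\cdot|$. The resulting field is not claimed to be translation invariant.

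## 3. A Target with Two Conflicting Orders

Write $n=2m+1$. Split the coordinates into bands $0,1,2$ of sizes $1,m,m$. Set
$$T=n^2,\qquad \delta=10^{-3},\qquad L=128/\delta^2,\qquad \ell=\lceil2\log_2n\rceil .$$
We have not tried to optimize these constants.

Draw the following four variables independently:

- a *type* $\kappa\in\{1,2\}$, with probabilities $w_1=1-w$ and $w_2=w$;
- an *index* $u$, uniform on $\{\pm1\}^m$;
- a depth $r$, uniform on $\{\lceil\sqrt m\rceil,\dots,m\}$;
- an integer $j$, uniform on $\{0,\dots,\ell\}$.

Then draw $k$ uniformly from $\{1,\dots,2^j\}$. Let $N=O(n\log n)$ be the number of pairs $(r,j)$. We call $v=(\kappa,r,u_{\le r},j,k)$ a *node*. Its probability is
$$\pi_v=w_\kappa2^{-r-j}/N\le2^{-\sqrt m}.\tag{3.1}$$

A *codebook* $F$ assigns a vector $F_v\in\mathbb R^m$ to each node. It is *bounded* if $|F_v|\le3\sqrt m$ for all $v$. Given $F$, define
$$y=(y_0,y_1,y_2)=\begin{cases}(-wT,\ T^3u,\ T^LF_v),&\kappa=1,\\ ((1-w)T,\ TF_v,\ Tu),&\kappa=2.\end{cases}\tag{3.2}$$
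The target $\mu^*$ is the law of $x_1=D^{-1}(y+g)$, where $g\sim\mathsf N(0,\mathrm{Id})$ is independent of $y$. The diagonal matrix $D$ equals $d_i$ on band $i$, with
$$d_0=T\sqrt{w(1-w)},\qquad d_1=T^3\sqrt{1-w},\qquad d_2=T^L\sqrt{1-w}.$$
We will draw the $F_v$ independently from $\mathsf N(0,\mathrm{Id})$ and fix a suitable realization in Proposition 5.3.

Once $\kappa$ and $u$ are known, only polynomially many codewords remain possible, and resolving them is harmless. Resolving the codeword band while $u$ is still unknown produces an abrupt transition. Type 1 thus needs band 1 to lead. Type 2 needs band 2 to lead, at a finer amplitude. The random depth spreads the transitions over time, so that slowing the schedule near one instant cannot remove their cost.

## 4. Drift Regularity with a Wavenumber-Dependent Schedule

Use white noise, and set $\beta=1-\alpha=\theta_i(t)$ on band $i$. Define $\theta_*\ge\frac12$ by $d_1(1-\theta_*)/\theta_*=T^2$. We move one band at a time.

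| Stage | Motion | What is resolved |
|---|---|---|
| 1 | $\theta_0:0\to1$ | the type |
| 2 | $\theta_1:0\to\theta_*$ | the index of type 1 |
| 3 | $\theta_2:0\to1$ | the codeword of type 1, or the index of type 2 |
| 4 | $\theta_1:\theta_*\to1$ | the codeword of type 2 |

With $\eta=1/d_2$, the moving parameter solves
$$\dot\theta=\Lambda(\theta+\eta)(1-\theta+\eta).\tag{4.1}$$
We choose $\Lambda=O(\log n)$ so that the four stages take total time one.

**Proposition 4.1.** *For every bounded codebook, this schedule satisfies Theorem 2.2(ii).*

The proof is in Appendix A. In each stage, the posterior of the moving band is essentially a product measure, a measure on polynomially many points, or a measure whose diameter is below the noise level.

## 5. A Lower Bound for All Noises and Scalar Schedules

### 5.1. The Jacobian and the posterior covariance

The covariance $C_0$ is arbitrary and the spectral radius is invariant under conjugation. We may therefore take $y+g$ as the target throughout this section.

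Put $\tau=2\log(\beta_t/\alpha_t)$, which runs monotonically through $\mathbb R$. Then $X=I_t/\beta_t$ is an observation of $y$ with Gaussian noise of covariance $Q^{-1}$, where
$$Q=Q(\tau)=(\mathrm{Id}+e^{-\tau}C_0)^{-1},\qquad G:=Q-Q^2=\frac{dQ}{d\tau}.$$
Write
$$\Gamma=\operatorname{Cov}(y\mid X),\qquad \Xi=\lambda_{\max}(G^{1/2}\Gamma G^{1/2}),\qquad |a|_G^2=a^\top Ga .$$

The Jacobian of $\mathbb E[y\mid X]$ is $\Gamma Q$. Hence the Jacobian of
$$\mathbb E[y+g\mid X]=QX+(\mathrm{Id}-Q)\,\mathbb E[y\mid X]$$
is $Q+(\mathrm{Id}-Q)\Gamma Q$. Conjugating by $C_0^{1/2}$, we find that $\nabla b_t(I_t)$ is similar to the symmetric matrix
$$\frac{\dot\alpha}\alpha\,\mathrm{Id}+\frac{\dot\tau}2\big(Q+G^{1/2}\Gamma G^{1/2}\big).$$
Since $-\dot\alpha/\alpha\le\dot\tau/2$, this gives
$$\rho(\nabla b_t)\ge\frac{\dot\tau}2(\Xi-1).\tag{5.1}$$
The spectral radius is also at least half the difference between the largest eigenvalue and the average eigenvalue. Thus
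$$\rho(\nabla b_t)\ge\frac{\dot\tau}4\Big(\|Q\|-\frac{\operatorname{tr}Q+\operatorname{tr}(G\Gamma)}n\Big).\tag{5.2}$$

We use the matrix I-MMSE identity [15]. If a bounded or Gaussian vector $Y$ is observed with independent noise $\mathsf N(0,Q(\tau)^{-1})$, then
$$\frac d{d\tau}\,\mathsf I(Y;\text{observation})=\frac12\,\mathbb E\big|Y-\mathbb E[Y\mid\text{observation}]\big|_G^2,\tag{5.3}$$
where $\mathsf I$ denotes mutual information. Primes below denote derivatives in $\tau$.

### 5.2. One type is resolved in the wrong order

Write type $\kappa$ of (3.2) as $o_\kappa+U_\kappa u+V_\kappa F_v$, where $U_\kappa$ and $V_\kappa$ are scaled coordinate embeddings. Define
$$K_\kappa=\tfrac12\log\det(\mathrm{Id}+V_\kappa^\top QV_\kappa),\qquad \bar J_\kappa=\tfrac12\log\det(\mathrm{Id}+U_\kappa^\top QU_\kappa).$$
Let $J_\kappa$ be the mutual information between $u$ and $U_\kappa u+\mathsf N(0,Q^{-1})$. A Gaussian input maximizes information at fixed covariance, so $J_\kappa\le\bar J_\kappa$.

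Thus $K_\kappa$ measures what the observation reveals about a codeword, and $J_\kappa$ what it reveals about an index. All three functions are nondecreasing in $\tau$ and vanish at $-\infty$.

**Proposition 5.1.** *For large $n$ and every $C_0\succ0$, there are a type $\kappa$, a number $H\in[\delta m/64,\,m/4]$ and a time $\tau_*$ such that*
$$K_\kappa(\tau_*)=2H,\qquad \bar J_\kappa(\tau_*)\le\delta H .$$

This is where the scalar form of the schedule is decisive. It forces the ordering of the bands at one amplitude to persist at the other.

### 5.3. The wrong order splits the posterior

Let $\mathbb P_F$ denote probability for a fixed codebook. Let $\bar{\mathbb P}$ be its average over the Gaussian codebook.

**Proposition 5.2.** *Let $n$ be large and $H\in[\delta m/64,\,m/4]$. Suppose that for some type $\kappa$, at some $\tau$,*
$$H\le K_\kappa\le2H,\qquad J_\kappa\le\delta H,\qquad K_\kappa'\ge\max\{100J_\kappa',\ 10\log n\}.$$
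*Then $\bar{\mathbb P}(\Xi\ge K_\kappa'/50)\ge w/(2N)$.*

The proof finds a depth at which the true node and all the other nodes together have comparable posterior masses. The means of these two parts are far apart, which gives a large variance in one direction.

The noise may depend on the codebook, so we need one codebook that works for all $Q$.

**Proposition 5.3.** *For large $n$ there is a bounded codebook $F$ for which Theorem 2.2(i) holds and*
$$\mathbb P_F(\Xi\ge\lambda-2)\ge\bar{\mathbb P}(\Xi\ge\lambda)-n^{-2}$$
*for all $0\prec Q\prec\mathrm{Id}$ and all $\lambda\in[0,n]$.*

Appendix B proves these three propositions and deduces Theorem 2.2(iii). For $s=2$, the cost per unit of $\tau$ is at least of order $K_\kappa'/\sqrt N$ wherever Proposition 5.2 applies. Its integral depends only on the increase of $K_\kappa$, which is of order $n$ for every noise.

## 6. Conclusions

For Gaussian data, a scalar schedule reproduces the logarithmic regularity of a wavenumber-dependent one. For general data it need not, even after optimizing over all Gaussian noises. In the averaged criterion the loss can be $n^{1-o(1)}$, which is essentially the largest possible for normalized, polynomially smoothed targets. Neither the spectrum nor the flatness of delocalized statistics detects our example.

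The construction is a worst case, with exponentially many components and large constants. Its upper bound controls every fixed moment of the Jacobian but not the supremum. It remains open whether a similar gap occurs for invariant measures of physical equations, and whether it implies a gap in the number of integration steps.

## Appendix A. Proofs of the Upper Bounds

### A.1. Two simple kinds of posterior

**Lemma A.1.** *Let $X=Y+\zeta$ in $\mathbb R^m$, with $\zeta$ standard Gaussian and independent of $Y$. Let $s\in[1,\infty)$. The $L^s$ norm of $\|\operatorname{Cov}(Y\mid X)\|$ is at most $C_s\log(2m)$ if $Y$ has independent coordinates. It is at most $C_s\log(2M)$ if $Y$ takes at most $M$ values.*

*Proof.* In the first case, $\operatorname{Cov}(Y\mid X)=\operatorname{Cov}(\zeta\mid X)$ is diagonal. Its norm is at most $\mathbb E[\max_i\zeta_i^2\mid X]$.

In the second case, let $E$ be the set of at most $M^2$ unit directions between values of $Y$. Let $(Y',\zeta')$ be a conditionally independent copy of $(Y,\zeta)$ given $X$. Then $Y-Y'=\zeta'-\zeta$ is a multiple of an element of $E$. Hence
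$$\operatorname{tr}\operatorname{Cov}(Y\mid X)=\tfrac12\mathbb E[|Y-Y'|^2\mid X]\le2\,\mathbb E\big[\max_{e\in E}\langle e,\zeta\rangle^2\mid X\big].$$
Both claims follow from Jensen's inequality and the Gaussian union bound. ∎

### A.2. Proof of Proposition 4.1

**The Jacobian.** A band $l$ with $\theta_l=0$ carries no information. Otherwise, $d_l/\theta_l$ times that band of $I_t$ is an observation
$$X_l=y_l+\mathsf N(0,\omega_l\mathrm{Id}),\qquad \omega_l=1+d_l^2(1-\theta_l)^2/\theta_l^2 .$$
Let $\Gamma$ be the posterior covariance of $y$, with blocks $\Gamma_{il}$.

Let $i$ be the moving band. Put $\theta=\theta_i$ and $\sigma^2=(1-\theta)^2+\theta^2/d_i^2$. Only band $i$ of the drift is nonzero. Conditioning first on $y$ shows that it equals
$$\frac{\dot\sigma}\sigma x_i+\frac{\gamma\theta}{d_i}\,\mathbb E[y_i\mid I_t=x],\qquad \gamma=\frac{\dot\theta}\theta-\frac{\dot\sigma}\sigma=\frac{\dot\theta(1-\theta)}{\theta\sigma^2}.$$
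The nonzero blocks of the Jacobian are therefore
$$\frac{\dot\sigma}\sigma\mathrm{Id}+\gamma\frac{\Gamma_{ii}}{\omega_i}\qquad\text{and}\qquad \frac{\gamma\theta\,d_l}{d_i\theta_l\omega_l}\Gamma_{il}\quad(l\ne i,\ \theta_l>0).\tag{A.1}$$

We have $\sigma\ge c(1-\theta+\eta)$ and $|\dot\sigma|\le\sqrt2\,\dot\theta$. So (4.1) gives
$$|\dot\sigma/\sigma|\le C\Lambda,\qquad \gamma\le C\Lambda(\theta+\eta)/\theta .\tag{A.2}$$
If $\theta<\eta$, then $|y_i|\le Cd_i\sqrt n$ implies $\gamma\|\Gamma_{ii}\|/\omega_i\le C\Lambda\eta^2n$. If $\theta\ge\eta$, then $\gamma\le C\Lambda$. Also, a resting band with $\theta_l>0$ has $\theta_l\ge\frac12$.

It is therefore enough to bound the following quantities by $C_s\log n$ in $L^s$:
$$\|\Gamma_{ii}\|/\omega_i\qquad\text{and}\qquad (d_l/d_i)\|\Gamma_{il}\|\quad(l\ne i,\ \theta_l>0).\tag{A.3}$$

**Conditioning on what is already resolved.** Define $Z$ as follows. It is trivial in stage 1 and equals $\kappa$ in stage 2. In stage 3 it consists of $\kappa$, together with $u$ if $\kappa=1$. In stage 4 it is $(\kappa,u)$.

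Thresholding the observed coordinates recovers $Z$ with error probability at most $ne^{-cT^2}$. The posteriors given $X$ and given $(X,Z)$ are at total variation distance $1-\mathbb P(Z\mid X)$. The mean of this distance is at most twice the error probability.

Since $|y|$ and the coefficients in (A.3) are polynomially bounded, we may condition on $Z$ at an exponentially small cost in $L^s$. From stage 2 on, this makes $y_0$ constant.

**Stage 1.** The variable $y_0$ takes two values, and no other band is observed. Lemma A.1 applies.

**Stage 2.** Band 2 is unobserved. For type 1, $y_1$ has independent coordinates and Lemma A.1 applies. For type 2, $\omega_1\ge T^4$ gives $\|\Gamma_{11}\|/\omega_1\le9m/T^2$.

**Stage 3.** For type 1, $y_1$ is constant and $y_2$ takes at most $N2^\ell$ values. Lemma A.1 applies.

For type 2, the cross term is at most $3mT^2d_1/d_2=o(1)$. As a function of $y_1$, the likelihood of band 1 is proportional to
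$$\exp\big(\langle y_1,X_1\rangle/\omega_1-|y_1|^2/(2\omega_1)\big).$$
Here $|y_1|/\sqrt{\omega_1}\le3\sqrt m/T$. Outside an exponentially unlikely event, $|X_1|/\sqrt{\omega_1}\le n$, and then the displayed factor lies in $[\frac12,2]$ for every possible $y_1$.

The posterior of $u$ is then at most four times its posterior given band 2 alone. The same domination holds for the covariance matrices. Lemma A.1 applies to the latter posterior, because $Tu$ has independent coordinates.

**Stage 4.** For type 1, $y_1$ is constant. For type 2, $y_2$ is constant and $y_1$ takes at most $N2^\ell$ values. The cross terms vanish, and Lemma A.1 applies.

This bounds (A.3) in every stage. Since $\Lambda=O(\log n)$, the proposition follows. ∎

### A.3. Proof of Proposition 2.3

Use (4.1) on all coordinates, with $\Lambda=O(\log(1/\eta))$ chosen to give total time one. Put $\sigma^2=(1-\theta)^2+\eta^2\theta^2$ and $q=\theta^2/\sigma^2$.

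The interpolant observes $y$ at precision $q\in[0,\eta^{-2}]$. Let $\Gamma_q$ be the posterior covariance. The calculations (A.1) and (A.2) give
$$\nabla b_t=\frac{\dot\sigma}\sigma\mathrm{Id}+\frac{\dot q}2\Gamma_q,\qquad |\dot\sigma/\sigma|\le C\Lambda,\qquad 0\le\dot q\le C\Lambda(1+q).$$

The mean squared error $e(q)=\mathbb E\operatorname{tr}\Gamma_q$ is at most $\min\{2n,n/q\}$. For $q>0$ it satisfies $e'(q)=-\mathbb E\operatorname{tr}\Gamma_q^2$ [16]. Integration by parts yields
$$\mathcal A\le C\Lambda^2+C\Lambda\int_0^{\eta^{-2}}(1+q)(-e'(q))\,dq\le C\Lambda^2+C\Lambda\Big(2n+\int_0^{\eta^{-2}}e(q)\,dq\Big).$$
The right side is at most $Cn\log^2(1/\eta)$. ∎

## Appendix B. Proofs of the Lower Bound

### B.1. Proof of Proposition 5.1

Choose $\tau_1$ with $K_1(\tau_1)=m/2$. This is possible because $Q\to\mathrm{Id}$ as $\tau\to\infty$. If $\bar J_1(\tau_1)\le\delta m/4$, take $\kappa=1$, $H=m/4$ and $\tau_*=\tau_1$.

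Otherwise, put $\tau_2=\tau_1+6\log T$. An eigenvalue $q$ of $Q(\tau_1)$ becomes, on the same eigenvector,
$$\tilde q=\frac{T^6q}{1+(T^6-1)q}.$$
In particular,
$$\tfrac12\min\{1,T^6q\}\le\tilde q\le\min\{1,T^6q\}.\tag{B.1}$$

Since $K_1(\tau_1)=m/2$, the block $Q_{22}(\tau_1)$ has at most $m/(L\log T)$ eigenvalues above $T^{-L}$. By (B.1), $Q_{22}(\tau_2)$ is dominated by both $\mathrm{Id}$ and $T^6Q_{22}(\tau_1)$. Hence, for large $n$,
$$\bar J_2(\tau_2)\le\frac{m\log(1+T^2)}{2L\log T}+\frac m2T^{8-L}\le\frac{2m}L=\frac{\delta^2m}{64}.\tag{B.2}$$

For $T\ge4$, the lower bound in (B.1) gives $\log(1+T^6q)\le4\log(1+T^2\tilde q)$. This is checked separately for $T^6q\le1$ and for $T^{-6}<q\le1$. Eigenvalue interlacing and Fischer's determinant inequality now give
$$\begin{aligned}\frac{\delta m}4<\bar J_1(\tau_1)&\le\tfrac12\log\det(\mathrm{Id}+T^6Q(\tau_1))\\&\le2\log\det(\mathrm{Id}+T^2Q(\tau_2))\\&\le4K_2(\tau_2)+4\bar J_2(\tau_2)+2\log(1+T^2).\end{aligned}$$

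Together with (B.2), this shows that $K_2(\tau_2)\ge\delta m/32$. Take $\kappa=2$, $H=\delta m/64$, and $\tau_*\le\tau_2$ with $K_2(\tau_*)=2H$. Then (B.2) gives $\bar J_2(\tau_*)\le\delta H$. ∎

### B.2. Proof of Proposition 5.2

We drop the subscript $\kappa$ from $o,U,V,K,J$.

**Step 1: one observation for all depths.** Take $u$ uniform and $f\sim\mathsf N(0,\mathrm{Id})$, independently. Set
$$y=o+Uu+Vf,\qquad X=y+\mathsf N(0,Q^{-1}).$$
Write $p(X)$ and $p(X\mid\cdot)$ for densities in this model.

Let $F$ be an independent Gaussian codebook. Let $p_F$ be the density of the observation under the full mixture (3.2) built from $F$.

For each $(r,j)$, obtain $F^{r,j}$ from $F$ by replacing its entry at the node $v=(\kappa,r,u_{\le r},j,1)$ by $f$. Then $(F^{r,j},X)$ has the joint law of the codebook and the observation, conditioned on $\kappa,r,j$ and $k=1$. All values of $k$ are equivalent by symmetry. Therefore
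$$\bar{\mathbb P}(\Xi\ge K'/50)\ge\frac wN\,\mathbb P\big(\Xi(F^{r,j},X)\ge K'/50\text{ for some }(r,j)\big).\tag{B.3}$$
We will show that the last probability is at least $\frac12$.

Separate the contribution of $v$ from that of the other nodes:
$$p_{F^{r,j}}(X)=2^{-j}W_r+R_{r,j},$$
where
$$W_r=\frac{w_\kappa}N2^{-r}p(X\mid u_{\le r},f)=\frac{w_\kappa}N\,p(X\mid f)\,\mathbb P(u_{\le r}\mid X,f).$$
The remainder $R_{r,j}$ is a function of $(F,u,X)$, and $R_{r,j}\le p_F(X)$.

**Step 2: the first and last depths.** Put $r_1=\lfloor H\rfloor$, which is an allowed depth for large $n$. Consider
$$\iota_0=\log\frac{p(X\mid u,f)}{p(X\mid u)},\qquad \iota_1=\log\frac{p(X\mid u)}{p(X)},$$
$$\iota_2=\log\frac{p(X\mid u_{\le r_1})}{p(X)},\qquad \iota_3=\log\frac{p(X\mid u,f)}{p(X\mid u_{\le r_1},f)}.$$

The variable $\iota_0$ is the information density of a Gaussian channel. It has mean $K$ and variance $\sum_iz_i/(1+z_i)\le m$, where the $z_i$ are the eigenvalues of $V^\top QV$.

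Since $u$ and $f$ are independent, each of $\iota_1,\iota_2,\iota_3$ has mean at most $\mathsf I(u;X\mid f)=J$. Each also satisfies $\mathbb P(\iota<-a)\le e^{-a}$, so $\mathbb E|\iota|\le J+2$.

By the inequalities of Chebyshev and Markov, with probability at least $0.96$,
$$|\iota_0-K|\le10\sqrt m,\qquad |\iota_1|,|\iota_2|,|\iota_3|\le H/10+200 .$$
On this event, for large $n$,
$$\begin{aligned}\log\frac{W_{r_1}}{p(X)}&=\log\frac{w_\kappa}N-r_1\log2+\iota_0+\iota_1-\iota_3\ge\frac H{20},\\ \log\frac{W_m}{p(X)}&\le-m\log2+\iota_0+\iota_1\le-\frac m{10},\\ \mathbb P(u_{\le r_1}\mid X)&=2^{-r_1}e^{\iota_2}\le e^{-H/2}.\end{aligned}\tag{B.4}$$
In Steps 3 and 4 we work on this event and discard further events of total probability $o(1)$.

**Step 3: the other nodes.** The observation $X$ has density $p$ and is independent of $F$. Markov's inequality gives $p_F(X)\le np(X)$, except with probability $1/n$.

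Given $F^{m,0}$, the density of $X$ is at most $(N/w)\,p_{F^{m,0}}$. Hence
$$\mathbb P\big(p_{F^{m,0}}(X)<n^{-3}p(X)\big)\le N/(wn^3).$$
Moreover, $p_{F^{m,0}}(X)\le W_m+p_F(X)$. Using (B.4), we obtain
$$\tfrac12n^{-3}p(X)\le p_F(X)\le np(X).\tag{B.5}$$

Averaging over $F$ gives
$$\mathbb E\Big[\sum_{r\ge r_1,\,j}\big(p_F(X)-R_{r,j}\big)\ \Big|\ u,f,X\Big]=\sum_{r\ge r_1,\,j}\frac{w_\kappa}N2^{-r-j}p(X\mid u_{\le r})\le\mathbb P(u_{\le r_1}\mid X)\,p(X).$$
By (B.4), (B.5) and Markov's inequality, we may therefore assume that
$$\tfrac12p_F(X)\le R_{r,j}\le p_F(X)\qquad\text{for all }r\ge r_1\text{ and all }j.\tag{B.6}$$

**Step 4: a depth with balanced masses.** The ratio $W_{r+1}/W_r$ is the conditional probability of the realized bit $u_{r+1}$ given $(X,f,u_{\le r})$. Except with probability $m/n^2$, all these ratios are at least $n^{-2}$.

Let $r_*$ be the first $r\ge r_1$ with $W_r\le n^2p_F(X)$, or $m$ if there is none. By (B.4) and (B.5), such an $r$ exists and exceeds $r_1$. Hence
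$$p_F(X)<W_{r_*}\le n^2p_F(X).$$
Choose $j_*\in\{0,\dots,\ell\}$ with $1\le2^{-j_*}W_{r_*}/p_F(X)\le2$. By (B.6), the posterior probability $\varpi$ of the replaced node under $F^{r_*,j_*}$ lies in $[\frac12,\frac45]$.

**Step 5: the two means are far apart.** Under $F^{r,j}$, the posterior mean given the replaced node is
$$M_r=\mathbb E[y\mid X,f,u_{\le r}].$$
Let $M'_{r,j}$ be the posterior mean given the complement of that node. It is a function of $(F,u,X)$.

Given $(F,u,X)$, the vector $G^{1/2}y$ is Gaussian with covariance
$$S=G^{1/2}V(\mathrm{Id}+V^\top QV)^{-1}V^\top G^{1/2}.$$
Since $G\preceq Q$, we have $S\preceq\mathrm{Id}$. Differentiating $K$ gives $\operatorname{tr}S=2K'$.

For a Gaussian vector $Y$ with covariance $S$ and any point $a$,
$$\mathbb P(|Y-a|^2\le K'/2)\le e^{K'/4}\,\mathbb Ee^{-|Y-a|^2/2}\le e^{K'/4}\det(\mathrm{Id}+S)^{-1/2}\le e^{(1/4-\log2)K'}.$$
The right side is at most $n^{-4}$. By a union bound, except with probability $o(1)$,
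$$|y-M'_{r,j}|_G^2\ge K'/2\qquad\text{for all }(r,j).$$

The depth $r_*$ is a stopping time for the filtration $\sigma(F,X,f,u_{\le r})$. In this filtration, $M_r$ is the Doob martingale of $y$. Optional stopping and (5.3) give
$$\mathbb E|y-M_{r_*}|_G^2\le\mathbb E\big|y-\mathbb E[y\mid X,f]\big|_G^2=2J'.$$
Thus $|y-M_{r_*}|_G^2\le K'/8$, except with probability $16J'/K'\le0.16$.

All the events above hold together with probability at least $0.8-o(1)$. On their intersection, the triangle inequality gives $|M_{r_*}-M'_{r_*,j_*}|_G^2\ge K'/8$. The law of total covariance then gives
$$\Xi(F^{r_*,j_*},X)\ge\varpi(1-\varpi)\,|M_{r_*}-M'_{r_*,j_*}|_G^2\ge\frac4{25}\cdot\frac{K'}8=\frac{K'}{50}.$$
Substituting into (B.3) completes the proof. ∎

### B.3. Proof of Proposition 5.3

**Boundedness and moments.** There are at most $2^mn^{O(1)}$ nodes, and $\mathbb P(|F_v|>3\sqrt m)\le e^{-2m}$. The codebook is therefore bounded, except with probability $e^{-m}$.

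Each mixed moment of $x_1$ of order at most four has the form $\sum_v\pi_vh_v(F_v)$, with $\operatorname{Var}h_v(F_v)\le C$. By (3.1), its variance is at most $C2^{-\sqrt m}$. With probability $1-o(1)$, all these moments are within $n^{-5}$ of their averages over $F$.

The averages are obtained by replacing $F_v$ in (3.2) by an independent standard Gaussian $f$. In that model, the mean is zero and the covariance is $\mathrm{Id}+o(1)$. Let $e$ be a unit vector with $\max_i|e_i|\to0$, and let $e^{(1)},e^{(2)}$ be its restrictions to bands 1 and 2. Up to $o(1)$ in $L^4$,
$$\langle e,x_1\rangle=\mathbf 1_{\{\kappa=1\}}\frac{\langle e^{(1)},u\rangle+\langle e^{(2)},f\rangle}{\sqrt{1-w}}.$$
The fourth moment therefore tends to $3/(1-w)$. The common covariance of the components is $D^{-2}$. This proves (i).

**Uniformity in $Q$.** Project each codeword onto the ball of radius $3\sqrt m$. Then $|y|\le B$ for some $B=n^{O(1)}$.

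Represent the observation as $Py+\zeta$, where $P=Q^{1/2}$ and $\zeta$ is standard Gaussian. This representation makes sense for all $0\preceq P\preceq\mathrm{Id}$. For integers $-1\le h\le n$, define, using the projected codebook,
$$\Phi(F,P,h)=\mathbb E_F\min\{1,(\Xi-h)_+\}.$$

Suppose that two joint laws of $y$ and the observation are within $\epsilon$ in total variation. Their posteriors are then within $2\epsilon$ on average. Covariance matrices of laws on the ball of radius $B$ are $6B^2$-Lipschitz in total variation. For fixed $G$, the two values of $\Phi$ therefore differ by at most $13B^2\epsilon$.

This has two consequences. First, changing the single codeword $F_v$ changes $\Phi$ by at most $13B^2\pi_v$. Second, $\Phi$ is $CB^3$-Lipschitz in $P$. Indeed, replacing $P$ by $P'$ changes the joint law by at most $B\|P-P'\|$, and it changes $G=P^2-P^4$ by at most $6\|P-P'\|$.

Since $\sum_v\pi_v^2\le2^{-\sqrt m}$, McDiarmid's bounded differences inequality gives
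$$\mathbb P\big(|\Phi-\mathbb E\Phi|>n^{-3}\big)\le2\exp\big(-c\,2^{\sqrt m}n^{-6}B^{-4}\big).$$
The matrices $P$ have an $n^{-3}B^{-3}$-net of size $\exp(O(n^2\log n))$. A union bound shows that, with probability $1-o(1)$, we have $|\Phi-\mathbb E\Phi|\le Cn^{-3}$ for all $P$ and $h$.

Fix a bounded codebook with this property that also satisfies the moment estimates. For $h=\lfloor\lambda\rfloor-1$,
$$\mathbf 1_{\{\Xi\ge\lambda\}}\le\min\{1,(\Xi-h)_+\}\le\mathbf 1_{\{\Xi\ge\lambda-2\}}.$$
Projection does not alter the fixed codebook, and it changes $\mathbb E\Phi$ by at most $e^{-m}$. The proposition follows. ∎

### B.4. Proof of Theorem 2.2

Take the codebook of Proposition 5.3. Parts (i) and (ii) follow from that proposition and Proposition 4.1.

For (iii), fix $C_0$ and a scalar schedule. Take $\kappa$ and $H$ from Proposition 5.1, and drop the subscript $\kappa$. On the interval
$$\mathcal W=\{\tau\le\tau_*:K(\tau)\ge H\}$$
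we have $H\le K\le2H$ and $J\le\bar J\le\delta H$. Also $\int_{\mathcal W}K'\,d\tau=H$.

The part of $\mathcal W$ where $K'<100J'$ contributes at most $H/10$ to this integral. Hence at least one of the sets
$$\mathcal W_1=\big\{\tau\in\mathcal W:K'\ge\max(100J',10\log n)\big\},\qquad \mathcal W_2=\{\tau\in\mathcal W:K'<10\log n\}$$
contributes at least $H/4$.

**Case 1: $\int_{\mathcal W_1}K'\,d\tau\ge H/4$.** We always have $K'\le m/2$. On $\mathcal W_1$, Propositions 5.2 and 5.3 therefore give, for large $n$,
$$\mathbb P_F(\Xi-1\ge K'/100)\ge w/(4N).$$
Using (5.1) and changing variables from $t$ to $\tau$, we obtain
$$\int_0^1\|\rho(\nabla b_t(I_t))\|_{L^s}\,dt\ge\frac1{200}\Big(\frac w{4N}\Big)^{1/s}\int_{\mathcal W_1}K'\,d\tau\ge\frac{cn}{(n\log n)^{1/s}}.$$

**Case 2: $\int_{\mathcal W_2}K'\,d\tau\ge H/4$.** Then $\mathcal W_2$ has Lebesgue measure at least $H/(40\log n)$. We estimate the three terms in (5.2) on this set.

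First, $\|Q\|>\frac12$. Otherwise $G\succeq Q/2$, and the eigenvalues $z_i\le T^{2L}$ of $V^\top QV$ satisfy $\sum_iz_i/(1+z_i)\le4K'$. The inequality
$$\log(1+z)\le\frac z{1+z}\big(1+\log(1+z)\big)$$
would then give $K=O(\log^2n)$. This contradicts $K\ge H$.

Second, concavity gives $q\le\log(1+T^2q)/\log(1+T^2)$ for $q\in[0,1]$. Both $U$ and $V$ have amplitude at least $T$, so
$$\operatorname{tr}Q\le1+\frac{2(K+\bar J)}{\log(1+T^2)}\le\frac n4 .$$

Third, by (5.3), $\int_{\mathbb R}\mathbb E\operatorname{tr}(G\Gamma)\,d\tau$ is at most twice the entropy of $y$. That entropy is at most $m\log2+O(\log n)\le n$.

Taking expectations in (5.2) and integrating over $\mathcal W_2$ now gives
$$\int_0^1\mathbb E\,\rho(\nabla b_t(I_t))\,dt\ge\frac{|\mathcal W_2|}{16}-\frac12\ge\frac{cn}{\log n}.$$
The same bound holds for every $L^s$ norm with $s\ge1$.

The two cases prove the displayed inequality in (iii). Taking $s=2$ and applying Cauchy–Schwarz in time gives $\mathcal A\ge cn/\log n$. Taking $s=\infty$ gives the bound on the Lipschitz constant. ∎
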